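# Softening multilevel problems via multi-scale Gibbs measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlier and Mallozzi approximated optimistic and pessimistic bilevel problems by means of two-scale Gibbs measures. We extend their theorems to any finite number of followers who move one after the other, with fixed compact metric action sets and continuous costs. Responses need not be unique: the leader's values are her best and worst costs over the followers' pure subgame perfect equilibria. An explicit Gibbs measure with one scale per player gives approximations which converge pointwise to these values and Γ-converge to their lower semicontinuous envelopes. We find the necessary and sufficient condition on the scales for this to hold in all games with a prescribed modulus of continuity. The necessity is new even for one follower. We also prove non-asymptotic bounds.

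**Keywords:** multilevel optimization, Stackelberg games, subgame perfect equilibria, Gibbs measures, Γ-convergence.

**MS Classification:** 49J45, 90C26, 91A65, 60B10.

## 1 Introduction

In a multilevel problem, a leader acts first and several followers then act in turn, each of them anticipating the later moves. When optimal responses are not unique, the leader's value is discontinuous and depends on how ties are broken. For one follower, there is a large literature on regularizing the resulting optimistic and pessimistic problems, see the survey [5]. A classical device, going back to Molodtsov, is to add a small multiple of the leader's cost to that of the follower, see [10] and the recent analysis [13].

Carlier and Mallozzi [4] combined such a perturbation with Laplace's method [7]. They average the leader's cost $\varphi$ against a density proportional to $e^{-\lambda(\psi\pm\delta_\lambda\varphi)}$, where $\psi$ is the follower's cost. For continuous costs on compact spaces, they construct weights $\delta_\lambda$ which ensure pointwise and Γ-convergence [4, Theorems 5.1 and 6.1]. They give examples where smaller weights fail, and leave open which weights are exactly the right ones. Another Gibbs relaxation, with error bounds when the lower-level solutions form a manifold, is due to Masiha, Shen, Kiyavash and He [11]. These results concern two levels. For more levels, convergence analyses such as [9] assume unique responses.

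The obstacle to iterating [4] is that an intermediate player faces a discontinuous objective. In fact, with two followers, the usual nested optimistic value need not be a pointwise limit of continuous functions (Example 8.1). We work instead with subgame perfect equilibria, whose paths are described by a backward recursion due to Harris [6]. With one follower, this gives back the usual optimistic and pessimistic problems.

We soften Harris' recursion. For $N$ followers with fixed compact action sets and continuous costs, we build a Gibbs measure with weights $\beta_0,\dots,\beta_N=\lambda$, which for $N=1$ is that of [4]. Our main result (Theorems 5.2, 6.1 and 7.2) is that the optimistic and pessimistic approximations converge, pointwise and in the Γ sense, in all games whose followers' costs have a given modulus of continuity, **if and only if**
$$F(\lambda)\ll\beta_0\ll\beta_1\ll\dots\ll\beta_N=\lambda .$$
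Here $F$ is an explicit function of the modulus and of the reference measure. It is of order $\log\lambda$ for Hölder costs and the Lebesgue measure on convex bodies. In the pessimistic case the Γ-limit is the lower semicontinuous (lsc) envelope of the value. For $N=1$, sufficiency is in substance contained in [4, Remarks 3.4 and 4.4]. The necessity, the results for $N\ge2$ and the quantitative estimates are, to our knowledge, new.

Nested soft minima and maxima are familiar from logit models of sequential games [12, 8], and limits of approximate equilibrium paths were studied in [2]. The additional ingredient here is a soft acceptance rule which retains *every* equilibrium path, so that the leader's scale can still select among them. We do not treat action sets depending on earlier moves, nor the cost of computing the integrals.

Section 2 describes the game and the approximation. Section 3 contains the concentration estimates, and section 4 discusses the weights. Convergence is proved in section 5 for the optimistic problem and in section 6 for the pessimistic one. Section 7 establishes the converse, and section 8 is devoted to examples and rates.

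## 2 Setting

The leader chooses $x\in X$. Followers $k=1,\dots,N$ then successively choose $y_k\in Y_k$, observing the earlier moves. All these sets are compact metric spaces, and each $Y_k$ has at least two points. We put
$$Y:=Y_1\times\dots\times Y_N,\qquad H_k:=X\times Y_1\times\dots\times Y_{k-1},\qquad Y^k:=Y_k\times\dots\times Y_N,$$
with $Y^{N+1}$ a singleton. Points of $X\times Y$ will often be written $(h,y_k,w)$, with $h\in H_k$ and $w\in Y^{k+1}$. The costs are $\varphi\in C(X\times Y)$ for the leader and $\psi_k\in C(X\times Y)$ for follower $k$. We denote by $\Delta$ a common bound on their oscillations.

By uniform continuity, there is a continuous, concave, strictly increasing $\omega$, with $\omega(0)=0$, such that
$$|\psi_k(x,y)-\psi_k(x,z)|\le D(y,z):=\sum_{l=1}^N\rho_l(y_l,z_l),\qquad \rho_l:=\omega\circ\operatorname{dist}_{Y_l},\tag{2.1}$$
for all $k,x,y,z$. Each $\rho_l$ is a distance inducing the topology of $Y_l$. From now on, *Lipschitz* refers to the variables $y_1,\dots,y_N$ and to the distance $D$, with $x$ fixed. Thus (2.1) says that the $\psi_k$ are 1-Lipschitz.

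For $\varepsilon\ge0$, start from $E^\varepsilon_{N+1}\equiv Y^{N+1}$ and define, for $k=N,\dots,1$ and $h\in H_k$,
$$m_k^\varepsilon(h):=\inf_{y_k\in Y_k}\ \max_{w\in E^\varepsilon_{k+1}(h,y_k)}\psi_k(h,y_k,w),\tag{2.2}$$
$$E_k^\varepsilon(h):=\{(y_k,w):\ w\in E_{k+1}^\varepsilon(h,y_k),\ \ \psi_k(h,y_k,w)\le m_k^\varepsilon(h)+\varepsilon\}.\tag{2.3}$$
We omit $\varepsilon$ when it is $0$.

The set $E_k(h)$ consists of the paths of the pure subgame perfect equilibria starting from $h$, see [6]. Indeed, after any deviation of follower $k$ the play must continue with an equilibrium, and the strongest deterrent is the continuation which is worst for him. Our proofs use only (2.2)–(2.3) and the next lemma, whose content is classical [6, 2].

**Lemma 2.1.** *The sets $E_k^\varepsilon(h)$ are nonempty, and the graph of $E_k^\varepsilon$ is compact. They are nondecreasing in $\varepsilon$, and $\bigcap_{\varepsilon>0}E_k^\varepsilon(h)=E_k(h)$.*

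*Proof.* Assume these properties at level $k+1$. The maximum in (2.2) is upper semicontinuous in $(h,y_k)$. Hence so is $m_k^\varepsilon$, and the graph of $E_k^\varepsilon$ is closed. A minimizer of $\psi_k(h,\cdot)$ on the compact set $\{(y_k,w):w\in E_{k+1}^\varepsilon(h,y_k)\}$ belongs to $E_k^\varepsilon(h)$. Monotonicity is clear.

By compactness, the maximum in (2.2) decreases to its value at $\varepsilon=0$ as $\varepsilon\downarrow0$. Exchanging two infima gives $m_k^\varepsilon\downarrow m_k$, whence the last assertion. □

The optimistic and pessimistic values are
$$\varphi_*(x):=\min_{E_1(x)}\varphi(x,\cdot),\qquad \varphi^*(x):=\max_{E_1(x)}\varphi(x,\cdot).$$
Replacing $E_1$ by $E_1^\varepsilon$ defines $\varphi_*^\varepsilon$ and $\varphi^{*,\varepsilon}$. By Lemma 2.1,
$$\varphi_*^\varepsilon\text{ is lsc},\qquad \varphi_*^\varepsilon\uparrow\varphi_*\quad\text{and}\quad\varphi^{*,\varepsilon}\downarrow\varphi^*\quad\text{as }\varepsilon\downarrow0.\tag{2.4}$$
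For $N=1$, we have $E_1(x)=\operatorname{argmin}\psi_1(x,\cdot)$, and these are the values of [4].

Recall from [3] that $f_\lambda$ Γ-converges to $f$ as $\lambda\to\infty$ if, for each $x$, two conditions hold: $\liminf f_\lambda(x_\lambda)\ge f(x)$ for every family $x_\lambda\to x$, and $\limsup f_\lambda(x_\lambda)\le f(x)$ for some such family.

We now define the approximation. Fix probability measures $\nu_k$ with full support on $Y_k$, and put $\nu^k:=\nu_k\otimes\dots\otimes\nu_N$ and $\nu:=\nu^1$. Let $\beta_0,\dots,\beta_{N-1}$ be positive weights depending on $\lambda$, and let $\beta_N:=\lambda$. We construct probability measures $\pi_k(\cdot|h)=q_k(h,\cdot)\,\nu^k$ on $Y^k$, starting from
$$q_N(h,y_N):=\frac{e^{-\lambda\psi_N(h,y_N)}}{\int e^{-\lambda\psi_N(h,\cdot)}d\nu_N}.$$
For $k=N-1,\dots,1$, set
$$P_k(h,y_k):=\frac1{\beta_k}\log\int e^{\beta_k\psi_k(h,y_k,w)}\,\pi_{k+1}(dw|h,y_k),$$
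$$M_k(h):=-\frac1{\beta_k}\log\int e^{-\beta_kP_k(h,y_k)}\,\nu_k(dy_k),$$
$$A_k:=\frac1{1+e^{\beta_k(\psi_k-M_k)}},\qquad Z_k(h):=\int A_kq_{k+1}\,d\nu^k,\qquad q_k:=\frac{A_kq_{k+1}}{Z_k}.$$
Thus $P_k$ softens the maximum in (2.2), $M_k$ softens $m_k$, and $A_k$ softens the inequality in (2.3). Note that $Z_k\le1$.

Finally, define the multi-scale Gibbs measures
$$\mu_\lambda(\cdot|x)\propto e^{-\beta_0\varphi(x,\cdot)}\pi_1(\cdot|x),\qquad \mu^+_\lambda(\cdot|x)\propto e^{\beta_0\varphi(x,\cdot)}\pi_1(\cdot|x),$$
normalized to have mass one, and the continuous functions
$$\varphi_\lambda(x):=\int\varphi(x,y)\,\mu_\lambda(dy|x),\qquad \varphi^+_\lambda(x):=\int\varphi(x,y)\,\mu^+_\lambda(dy|x).$$
For $N=1$ and $\beta_0=\lambda\delta_\lambda$, these are exactly the approximations of [4].

## 3 On multi-scale Gibbs measures

### 3.1 A Laplace estimate

The reference measure and the modulus will enter only through
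$$F(\lambda,y):=-\log\int_Ye^{-\lambda D(y,z)}\nu(dz),\qquad F(\lambda):=\max_{y\in Y}F(\lambda,y),\qquad G:=1+F(\lambda).$$
The function $F(\cdot,y)$ is positive and nondecreasing on $(0,\infty)$. For every $t>0$,
$$F(\lambda)\le\lambda t-\log\inf_{y\in Y}\nu(\{D(y,\cdot)\le t\}).\tag{3.1}$$
The infimum is positive by compactness and full support, so $F(\lambda)=o(\lambda)$.

**Lemma 3.1.** *If $f:Y\to\mathbb R$ is $c\lambda$-Lipschitz, with $c\ge1$, then*
$$\log\int e^fd\nu\ge f(y)-cF(\lambda,y)\quad\text{for every }y\in Y.$$

*Proof.* Use $f\ge f(y)-c\lambda D(y,\cdot)$ and Jensen's inequality $\int e^{-c\lambda D(y,\cdot)}d\nu\ge\big(\int e^{-\lambda D(y,\cdot)}d\nu\big)^c$. □

Since $\nu$ is a product, the lemma also applies to functions of some of the coordinates only. We shall further use that if $f$ is $L$-Lipschitz, then so is $\log\int e^f$, the integral being taken over any group of coordinates.

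### 3.2 Concentration on equilibrium paths

The next result says that $\pi_k$ gives a density of at least $e^{-O(G)}$ to every equilibrium path, and little mass to paths which are not approximate equilibria. The two properties have to be proved together. The first yields a lower bound for the threshold $M_k$, and the second an upper bound.

**Proposition 3.2.** *Assume $\beta_1\le\dots\le\beta_N=\lambda$, and put $c_k:=10^{N-k+1}$. For $1\le k\le N$:*

*(a) $\log q_k$ is $c_k\lambda$-Lipschitz;*

*(b) $q_k\ge e^{-c_kG}$ on the graph of $E_k$;*

*(c) if $\varepsilon\ge0$ satisfies*
$$\beta_{l+1}\varepsilon\ge\beta_l\Delta+c_{l+1}G\quad\text{for }1\le l<N,\tag{3.2}$$
*then $\pi_k(Y^k\setminus E_k^\varepsilon(h)\,|\,h)\le e^{c_kG-\beta_k\varepsilon}$ for all $h\in H_k$.*

*Proof.* For $k=N$, the function $\log q_N$ is $2\lambda$-Lipschitz, and $q_N\ge1$ at the minimizers of $\psi_N(h,\cdot)$. By Lemma 3.1, the denominator of $q_N$ is at least $e^{-\lambda m_N(h)-F(\lambda)}$, which gives (c).

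Let now $k<N$, assume the result at level $k+1$, and write $c:=c_{k+1}\ge10$.

*Proof of (a).* The function $\beta_k\psi_k+\log q_{k+1}$ is $(c+1)\lambda$-Lipschitz, hence so are $\beta_kP_k$ and $\beta_kM_k$. As $t\mapsto\log(1+e^t)$ has slope at most one, $\log A_k$ is $(c+2)\lambda$-Lipschitz. Therefore $\log(A_kq_{k+1})$ and $\log Z_k$ are $(2c+2)\lambda$-Lipschitz. We conclude since $4c+4\le10c$.

*Proof of (b).* Fix $(h,y_k)$. Apply Lemma 3.1 to $\beta_k\psi_k+\log q_{k+1}$, as a function of $w$, at a maximizer of $\psi_k$ over $E_{k+1}(h,y_k)$. Using (b) at level $k+1$, we get
$$\beta_kP_k(h,y_k)\ge\beta_k\max_{E_{k+1}(h,y_k)}\psi_k-(2c+1)G\ge\beta_km_k(h)-(2c+1)G.$$
Since $M_k(h)\ge\min P_k(h,\cdot)$, the last expression is also a lower bound for $\beta_kM_k(h)$. On the graph of $E_k$ we have $\psi_k\le m_k$, so there
$$A_k\ge e^{-(2c+2)G},\qquad A_kq_{k+1}\ge e^{-(3c+2)G}.$$
As $Z_k\le1$, this proves (b). Moreover, $E_k(h)$ is nonempty, so Lemma 3.1 applied to $\log(A_kq_{k+1})$ gives
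$$Z_k(h)\ge e^{-(5c+4)G}.\tag{3.3}$$

*Proof of (c).* Fix $(h,y_k)$, and let $S$ be the maximum of $\psi_k$ over $E^\varepsilon_{k+1}(h,y_k)$. By (c) at level $k+1$ and (3.2),
$$e^{\beta_kP_k(h,y_k)}\le e^{\beta_kS}+e^{\beta_k(S+\Delta)}e^{cG-\beta_{k+1}\varepsilon}\le2e^{\beta_kS}.$$
Lemma 3.1 applied to $-\beta_kP_k(h,\cdot)$ yields
$$\beta_kM_k(h)\le\beta_kP_k(h,y_k)+(c+1)G\le\beta_kS+(c+2)G.$$
Taking the infimum over $y_k$, we obtain $\beta_kM_k\le\beta_km_k^\varepsilon+(c+2)G$. Consequently $A_k\le e^{(c+2)G-\beta_k\varepsilon}$ wherever $\psi_k>m_k^\varepsilon+\varepsilon$.

A path $(y_k,w)\notin E_k^\varepsilon(h)$ either satisfies this strict inequality or has $w\notin E_{k+1}^\varepsilon(h,y_k)$. Since $A_k\le1$ and $\beta_k\le\beta_{k+1}$,
$$Z_k(h)\,\pi_k(Y^k\setminus E_k^\varepsilon(h)|h)\le e^{(c+2)G-\beta_k\varepsilon}+e^{cG-\beta_{k+1}\varepsilon}\le e^{(c+3)G-\beta_k\varepsilon}.$$
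Now use (3.3) and $6c+7\le10c$. □

## 4 Choosing the weights

Put $\kappa_\lambda:=\max_{1\le k\le N}\beta_{k-1}/\beta_k$.

**Definition 4.1.** The weights are *admissible* if
$$\kappa_\lambda\to0\qquad\text{and}\qquad F(\lambda)/\beta_0\to0\qquad\text{as }\lambda\to\infty.$$

Since $F(\lambda)\ge F(1)>0$ for $\lambda\ge1$, admissibility implies $\beta_0\to\infty$ and $G/\beta_0\to0$.

Admissible weights always exist. Geometric weights $\beta_k=\lambda\delta_\lambda^{N-k}$ are admissible exactly when $\delta_\lambda\to0$ and $F(\lambda)=o(\lambda\delta_\lambda^N)$, and one may take $\delta_\lambda=(G/\lambda)^{1/(N+1)}$.

*Remark 4.2.* For $N=1$, the choice in [4, Lemma 4.1] is $\delta_\lambda=2\sqrt{t_\lambda}$. There $t_\lambda\to0$, and every $t>t_\lambda$ satisfies $\inf_y\nu(\{D(y,\cdot)\le t\})\ge e^{-\lambda t/2}$. By (3.1), $F(\lambda)\le\frac32\lambda t_\lambda$, so this choice is admissible. Theorems 5.2 and 6.1 below therefore contain Theorems 5.1 and 6.1 of [4].

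*Remark 4.3.* Let the $Y_k$ be convex bodies with normalized Lebesgue measures, let $n=\dim Y$, and let $\omega(t)=Lt^\alpha$ with $0<\alpha\le1$. Then, uniformly in $y$,
$$F(\lambda,y)=\frac n\alpha\log\lambda+O(1).$$
Indeed, the integral defining $F$ is at most the one over $\mathbb R^n$, and at least the contribution of the part of $Y$ within distance $\lambda^{-1/\alpha}$ of $y$. In particular, geometric weights with $\delta_\lambda=\lambda^{-\gamma}$ are admissible if and only if $0<\gamma<1/N$.

## 5 Γ-convergence to the multilevel problem

The regularity of the leader's cost plays no role in the choice of the weights. It affects only the error, through
$$\Omega(t):=\max_{x,y,z}\{|\varphi(x,y)-\varphi(x,z)|-tD(y,z)\}.$$
By uniform continuity, $\Omega(t)\to0$ as $t\to\infty$. If $\varphi$ is 1-Lipschitz, then $\Omega(t)=0$ for $t\ge1$. Set
$$C:=10^N,\qquad\varepsilon_\lambda:=(\Delta+C+1)\kappa_\lambda,\qquad\eta_\lambda:=\Omega(\lambda/\beta_0)+(2C+1)\frac G{\beta_0}.$$

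**Proposition 5.1.** *If $\kappa_\lambda\le1$ and $G\le\beta_0$, then for every $x\in X$,*
$$\varphi_*^{\varepsilon_\lambda}(x)-\Delta e^{-\beta_0}\le\varphi_\lambda(x)\le\varphi_*(x)+\eta_\lambda.\tag{5.1}$$

*Proof.* For $0\le l<N$, we have
$$\beta_{l+1}\varepsilon_\lambda\ge(\Delta+C+1)\beta_l\ge\beta_l\Delta+CG+\beta_0.$$
In particular (3.2) holds. Since $\mu_\lambda\le e^{\beta_0\Delta}\pi_1$, Proposition 3.2(c) gives
$$\mu_\lambda(Y\setminus E_1^{\varepsilon_\lambda}(x)|x)\le e^{\beta_0\Delta+CG-\beta_1\varepsilon_\lambda}\le e^{-\beta_0}.$$
The lower bound follows.

For the upper bound, let $Z:=\int e^{-\beta_0\varphi}q_1\,d\nu$. Jensen's inequality gives
$$\beta_0\varphi_\lambda(x)\le\log\int e^{\beta_0\varphi}d\mu_\lambda=-\log Z.\tag{5.2}$$
Choose $y^*\in E_1(x)$ with $\varphi(x,y^*)=\varphi_*(x)$. By the definition of $\Omega$ and Proposition 3.2(a)–(b),
$$-\beta_0\varphi(x,y)+\log q_1(x,y)\ge-\beta_0\varphi_*(x)-\beta_0\Omega(\lambda/\beta_0)-CG-(C+1)\lambda D(y^*,y).$$
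Applying Lemma 3.1 to the right-hand side, we get $-\log Z\le\beta_0(\varphi_*(x)+\eta_\lambda)$. □

**Theorem 5.2.** *Let $N\ge1$, let the costs be continuous and satisfy (2.1), and let the weights be admissible. Then $\varphi_\lambda$ converges to $\varphi_*$ both pointwise and in the sense of Γ-convergence.*

*Proof.* For large $\lambda$, (5.1) holds, and $\varepsilon_\lambda$, $\eta_\lambda$ and $e^{-\beta_0}$ tend to $0$. The upper bound gives $\limsup\varphi_\lambda(x)\le\varphi_*(x)$.

Let $x_\lambda\to x$ and $\varepsilon>0$. Eventually $\varepsilon_\lambda\le\varepsilon$, so by (2.4),
$$\liminf\varphi_\lambda(x_\lambda)\ge\liminf\varphi_*^\varepsilon(x_\lambda)\ge\varphi_*^\varepsilon(x).$$
Letting $\varepsilon\downarrow0$ gives $\liminf\varphi_\lambda(x_\lambda)\ge\varphi_*(x)$. These two inequalities imply both convergences. □

Since $X$ is compact, the fundamental theorem of Γ-convergence [3] yields:

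**Corollary 5.3.** *Under the same assumptions, $\min\varphi_\lambda\to\min\varphi_*$, and cluster points of minimizers of $\varphi_\lambda$ minimize $\varphi_*$.*

## 6 The pessimistic case

The sets $E_k^\varepsilon$ and the measures $\pi_k$ do not involve $\varphi$. We may therefore apply Proposition 5.1 to $-\varphi$. Under its assumptions, this gives
$$\varphi^*-\eta_\lambda\le\varphi_\lambda^+\le\varphi^{*,\varepsilon_\lambda}+\Delta e^{-\beta_0}\quad\text{on }X.\tag{6.1}$$
Let $\underline{\varphi^*}$ denote the lsc envelope of $\varphi^*$.

**Theorem 6.1.** *Under the assumptions of Theorem 5.2, $\varphi_\lambda^+$ converges pointwise to $\varphi^*$ and Γ-converges to $\underline{\varphi^*}$. In particular, $\min\varphi_\lambda^+\to\inf\varphi^*$.*

*Proof.* Pointwise convergence follows from (6.1) and (2.4). If $x_\lambda\to x$, the lower bound in (6.1) gives
$$\liminf\varphi_\lambda^+(x_\lambda)\ge\liminf\varphi^*(x_\lambda)\ge\underline{\varphi^*}(x).$$
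To build a recovery family, take $x^j\to x$ with $\varphi^*(x^j)\to\underline{\varphi^*}(x)$. Choose $\Lambda_j\uparrow\infty$ such that $\varphi_\lambda^+(x^j)\le\varphi^*(x^j)+1/j$ for $\lambda\ge\Lambda_j$, and put $x_\lambda:=x^j$ for $\Lambda_j\le\lambda<\Lambda_{j+1}$. Convergence of the minimal values follows as in Corollary 5.3. □

## 7 The conditions on the weights are necessary

We now fix the spaces $Y_k$, the measures $\nu_k$ and the modulus $\omega$, and consider arbitrary positive weights. A *test game* consists of a compact metric space $X$ and continuous 1-Lipschitz costs $\varphi,\psi_1,\dots,\psi_N$.

A follower with zero cost has no effect on the construction. If $\psi_k=0$, then $E_k$ puts no restriction on $y_k$, and $q_k=q_{k+1}$ (with $q_{N+1}:=1$), because $P_k=M_k=0$ when $k<N$. Below, all unspecified costs are zero.

Put
$$r:=\tfrac18\max\rho_N,\qquad\theta:=\inf_{b\in Y_N}\nu_N(\{\rho_N(\cdot,b)\le r\})>0.$$
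The first construction sets a narrow well against a flat one, as in [4, Example 7.1], but lets the leader move the narrow well.

**Lemma 7.1.** *For $a\in Y$ and $s\in(0,r]$, there is a test game, in which $X$ is a compact neighbourhood of $a$ in $Y$, such that $\varphi^*\equiv0$ and*
$$\varphi_\lambda^+(x)\le-s\theta^2/3\quad\text{whenever}\quad s\beta_0\le F(\lambda,x)\le\lambda r.$$

*Proof.* Choose $b\in Y_N$ with $\rho_N(a_N,b)\ge4r$, and write $u(y):=\rho_N(y_N,b)$. Take $X:=\{u\ge3r\}$ and
$$\psi_N(x,y):=\min\{D(x,y),(u(y)-r)^+\},\qquad\varphi(x,y):=-s\min\{1,(3-u(y)/r)^+\}.$$
These costs are 1-Lipschitz. We have $E_1(x)=\{x\}\cup\{u\le r\}$, so $\varphi^*=0$.

The denominator of $q_N=q_1$ lies in $[\theta,1]$. Hence the measure $e^{\beta_0\varphi}q_1\nu$ gives the set $T:=\{u\le2r\}$ a mass of at least
$$\theta e^{-s\beta_0}\ge\theta e^{-F(\lambda,x)}.$$
Outside $T$ we have $\psi_N\ge\min\{D(x,\cdot),r\}$. The mass of the complement of $T$ is therefore at most
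$$\theta^{-1}\big(e^{-F(\lambda,x)}+e^{-\lambda r}\big)\le2\theta^{-1}e^{-F(\lambda,x)}.$$
Thus $\mu_\lambda^+(T|x)\ge\theta^2/(\theta^2+2)\ge\theta^2/3$. Finally, $\varphi\le0$ everywhere and $\varphi=-s$ on $T$. □

**Theorem 7.2.** *For every $N\ge1$, the following are equivalent:*

*(i) the weights are admissible;*

*(ii) the conclusions of Theorems 5.2 and 6.1 hold for every compact metric $X$ and all continuous costs satisfying (2.1);*

*(iii) $\varphi_\lambda^+$ Γ-converges to $\underline{\varphi^*}$ in every test game.*

*Proof.* Only (iii)⇒(i) remains to be shown.

*Step 1: $F(\lambda)/\beta_0\to0$.* Otherwise there are $s\in(0,r]$, $\lambda_n\to\infty$ and $a^n\in Y$ with $F(\lambda_n,a^n)\ge s\beta_0(\lambda_n)$. We may assume that $a^n\to a$. Since $F(\lambda)=o(\lambda)$, the game of Lemma 7.1 satisfies $\varphi^+_{\lambda_n}(a^n)\le-s\theta^2/3$ for large $n$. As $\underline{\varphi^*}=0$, this contradicts (iii). In particular, $\beta_0\to\infty$.

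*Step 2: $\kappa_\lambda\to0$.* We use games in which $X$ is a point. For such games, (iii) applied to $-\varphi$ says that $\varphi_\lambda\to\varphi_*$.

Suppose that $\beta_{k-1}\ge2s\beta_k$ along a sequence $\lambda\to\infty$, for some $k$ and some $s\in(0,1]$. We restrict $\lambda$ to this sequence. Pick $b\in Y_k$ and put
$$u:=\rho_k(y_k,b),\qquad R:=\max u>0,\qquad\psi_k:=su.$$
Then $q_k$ is a nonincreasing function of $u$ alone, and $q_k\ge\frac12e^{-s\beta_ku}$. This is immediate for $k=N$. For $k<N$, it follows from $q_{k+1}=1$, $M_k\ge0$ and $Z_k\le1$. Consequently,
$$I:=\int e^{\beta_{k-1}u}q_k\,d\nu_k\ge\tau e^{\beta_{k-1}R/4},\qquad\tau:=\tfrac12\nu_k(\{u>R/2\})>0.\tag{7.1}$$

If $k=1$, take $\varphi:=-u$, so that $\varphi_*=0$. By (7.1),
$$\mu_\lambda(\{u\le R/8\})\le e^{\beta_0R/8}/I\to0.$$
Hence $\limsup\varphi_\lambda\le-R/8$, a contradiction.

If $k\ge2$, let $j:=k-1$ and $b'\in Y_j$. Put $v:=s'\rho_j(y_j,b')$, with $s'\in(0,1]$ so small that $v\le R/8$, and take
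$$\psi_j:=u+v,\qquad\varphi:=-v.$$
Equilibrium paths satisfy $y_k=b$ and $y_j=b'$, so $\varphi_*=0$.

On the other hand, $e^{\beta_jP_j}=e^{\beta_jv}I\ge I$, whence $e^{\beta_jM_j}\ge I$. By (7.1), $A_j\ge\tau/(1+\tau)$ on $\{u\le R/8\}$. Since $q_k$ is a nonincreasing function of $u$ with mean one, $q_k\nu_k$ gives this set at least as much mass as $\nu_k$ does. Using $q_1=q_j\ge A_jq_k$, we obtain
$$\int v\,d\pi_1\ge\frac\tau{1+\tau}\,\nu_k(\{u\le R/8\})\int v\,d\nu_j>0,$$
and this bound does not depend on $\lambda$. Tilting by $e^{\beta_0v}$ can only increase the mean of $v$. Thus $\varphi_\lambda\le-\int v\,d\pi_1$ stays away from $0$, again a contradiction. □

*Remark 7.3.* Assume only that $\varphi_\lambda\to\varphi_*$ in the test games where $X$ is a point. Lemma 7.1, restricted to $x=a$ and with $\varphi$ changed into $-\varphi$, shows that $F(\lambda,a)=o(\beta_0)$ for each $a\in Y$. Then $\beta_0\to\infty$, and Step 2 gives $\kappa_\lambda\to0$. In the setting of Remark 4.3, admissibility is therefore necessary for the optimistic approximation alone, for every $N$.

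For one follower, the conditions in Remark 7.3 are also sufficient, whatever $\nu$ and $\omega$. This gives the exact range of validity of the main theorem of [4].

**Theorem 7.4.** *Let $N=1$ and $\beta_0=\lambda\delta_\lambda$. Then $\varphi_\lambda$ converges pointwise and Γ-converges to $\varphi_*$, for every compact metric $X$ and all continuous costs satisfying (2.1), if and only if*
$$\delta_\lambda\to0\qquad\text{and}\qquad F(\lambda,y)=o(\lambda\delta_\lambda)\ \text{ for each }y\in Y.$$

*Proof.* Necessity is Remark 7.3. For sufficiency, take $y^*$ as in the proof of Proposition 5.1. Now $q_1(x,\cdot)\ge e^{-\lambda D(y^*,\cdot)}$, so (5.2) and Lemma 3.1 give
$$\varphi_\lambda(x)\le\varphi_*(x)+\Omega(1/\delta_\lambda)+\frac{2F(\lambda,y^*)}{\lambda\delta_\lambda}=\varphi_*(x)+o(1).$$
For fixed $\varepsilon>0$, condition (3.2) is void, and
$$\mu_\lambda(Y\setminus E_1^\varepsilon(x)|x)\le e^{\lambda\delta_\lambda\Delta+10G-\lambda\varepsilon}\to0$$
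uniformly in $x$. Thus $\varphi_\lambda\ge\varphi_*^\varepsilon-o(1)$ uniformly, and we conclude as in Theorem 5.2. □

## 8 Examples and remarks

### 8.1 A case where the nested optimistic value cannot be softened

In the usual nested formulation (see for instance [9]), each player optimizes over his own action and over the optimal responses of the next players. No analogue of Theorem 5.2 can hold for that value, whatever the continuous approximations.

*Example 8.1.* Let $X=Y_1=Y_2=[0,1]$. Let $T(x)=1/n$ if $x=m/n$ in lowest terms, and $T(x)=0$ if $x$ is irrational. The set $K:=\{(x,t)\in[0,1]^2:t\le T(x)\}$ is closed. Consider the costs
$$\psi_2=y_2\operatorname{dist}((x,y_1),K),\qquad\psi_1=-y_1y_2,\qquad\varphi=y_2,$$
which are Lipschitz in the Euclidean sense.

The second follower is indifferent if $(x,y_1)\in K$, and plays $0$ otherwise. For rational $x$, the first follower's optimistic problem has the unique solution $(T(x),1)$. For irrational $x$, one of its solutions is $(0,0)$. The nested optimistic value is thus the indicator function of the rationals. It is nowhere continuous, so by Baire's theorem it is not a pointwise limit of continuous functions.

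### 8.2 A case where only the optimistic approximation converges

The condition of Theorem 7.4 is pointwise in $y$, whereas admissibility is uniform. The difference is real.

*Example 8.2.* Let $N=1$, $Y=[0,1]$, $\omega(t)=t$ and $\delta_\lambda=\lambda^{-1/2}$. Let $\nu$ have a density proportional to $e^{-64^n}$ on $[2^{-n}-8^{-n},2^{-n}+8^{-n}]$, for $n\ge1$, and to $1$ elsewhere.

The density is bounded below near each $y>0$, and $\nu([0,t])\ge ct$ for small $t$, with $c>0$. Hence $F(\lambda,y)=O(\log\lambda)$ for each $y$. By Theorem 7.4, the optimistic approximation converges in every test game.

However, for $\lambda_n=512^n$ we have $F(\lambda_n,2^{-n})\ge\lambda_n^{2/3}-O(1)$. By Theorem 7.2, the pessimistic approximation fails to Γ-converge to $\underline{\varphi^*}$ in some test game.

### 8.3 Rates of convergence

For semialgebraic data, the bounds (5.1) and (6.1) give a polynomial rate for any number of levels.

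**Corollary 8.3.** *Let $X$ be compact and semialgebraic, let the $Y_k$ be semialgebraic convex bodies with normalized Lebesgue measures, and let the costs be continuous and semialgebraic. Take $\beta_k=\lambda^{(k+1)/(N+1)}$. Then, for some $\sigma>0$ depending on the game,*
$$|\min\varphi_\lambda-\min\varphi_*|+|\min\varphi_\lambda^+-\inf\varphi^*|=O(\lambda^{-\sigma}).$$

*Proof.* We use three standard facts from [1]:

- continuous semialgebraic functions on compact sets are Hölder continuous;
- sets defined by first-order formulas from semialgebraic data are semialgebraic;
- a semialgebraic function of $\varepsilon$ which tends to $0$ as $\varepsilon\downarrow0$ is bounded near $0$ by a positive power of $\varepsilon$.

By the first fact, we may choose a power modulus $\omega$ making all the costs 1-Lipschitz. Remark 4.3 then shows that $\varepsilon_\lambda$ and $\eta_\lambda$ are $O(\lambda^{-1/(N+1)}\log\lambda)$.

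By the second fact, $\varepsilon\mapsto\min\varphi_*^\varepsilon$ and $\varepsilon\mapsto\inf\varphi^{*,\varepsilon}$ are semialgebraic. As $\varepsilon\downarrow0$, the first tends to $\min\varphi_*$ by Lemma 2.1 and compactness, and the second tends to $\inf\varphi^*$ by (2.4). The third fact, together with (5.1) and (6.1), gives the result. □

For one follower satisfying a growth condition, the best choice of the secondary weight can be identified.

**Proposition 8.4.** *Let $N=1$, $p>1$ and $\gamma>0$. Consider the test games such that, for all $x$ and $y$,*
$$\psi_1(x,y)-m_1(x)\ge\gamma\,D(y,E_1(x))^p.$$
*Put $\zeta:=(G/\lambda)^{1/p}$ and $\beta_0=\lambda\delta_\lambda$. For $\delta_\lambda=\zeta^{p-1}$ and large $\lambda$,*
$$\sup_X|\varphi_\lambda-\varphi_*|+\sup_X|\varphi^+_\lambda-\varphi^*|\le C_{p,\gamma}\,\zeta.$$
*If $Y=[0,1]$, $\nu$ is the Lebesgue measure, $\omega(t)=t$ and $\gamma=1/p$, this order is optimal. That is, for large $\lambda$ and any $\delta_\lambda>0$, one of these games has $\sup_X|\varphi_\lambda-\varphi_*|\ge c\zeta$, with $c>0$ an absolute constant.*

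*Proof.* By symmetry, it suffices to treat $\varphi_\lambda$. For large $\lambda$ we have $\delta_\lambda\le1$, so $f:=\lambda\psi_1+\beta_0\varphi$ is $2\lambda$-Lipschitz. With $y^*$ as before, Jensen's inequality and Lemma 3.1 give
$$\int f\,d\mu_\lambda\le-\log\int e^{-f}d\nu\le f(x,y^*)+2G.$$
Put $\xi:=\varphi_\lambda(x)-\varphi_*(x)$ and $d:=\int D(y,E_1(x))\,\mu_\lambda(dy|x)$. Then $\xi\ge-d$. The growth condition and Jensen's inequality yield
$$\gamma d^p+\zeta^{p-1}\xi\le2\zeta^p.$$
Hence $\xi\le2\zeta$ and $\gamma(d/\zeta)^p\le d/\zeta+2$, which proves the upper bound.

For optimality, suppose first that $\delta_\lambda\ge\zeta^{p-1}$. Take $\psi_1=y^p/p$ and $\varphi=-y$, so that $\varphi_*=0$. The density of $\mu_\lambda$ is nondecreasing on $[0,\zeta]$, so $\varphi_\lambda\le-\zeta/2$.

If $\delta_\lambda<\zeta^{p-1}$, then $\zeta\beta_0/2\le G/2\le F(\lambda)$ for large $\lambda$. Apply Lemma 7.1 with $s=\zeta/2$ at a maximizer $a$ of $F(\lambda,\cdot)$, and change the sign of $\varphi$. The error is at least $\theta^2\zeta/6$. In that game $\psi_1(x,y)=D(y,E_1(x))$, so the growth condition holds. □

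For Lipschitz costs with quadratic growth, and the Lebesgue measure on a convex body, the error is thus $O(\sqrt{\log\lambda/\lambda})$, with an exponent independent of any dimension. By comparison, at inverse temperature $\lambda$, the superquantile–Gibbs bound of [11, Theorem 4.5] is of order $\lambda^{-1/(2m+2)}$ after tuning, where $m\ge1$ is the dimension of the solution manifold. That work is set on $\mathbb R^n$ and also provides a sampling algorithm, so the comparison concerns only the approximation error.
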